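\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ad}{\phi_{\mathrm{ad}}}

\begin{document}
\title{\bf Sharp Sample Complexity of\\ Differentially Private Joint Independence Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $d$-variable Hilbert--Schmidt independence criterion (dHSIC) measures joint dependence. For fixed $d$, \cite{Liu} found its worst-case detection boundary under differential privacy, up to a logarithmic factor. That boundary ignores the norm $\tau$ of the embedded product of the marginals, which is typically small when bandwidths are small or variables are many. For Gaussian, Laplacian and similar kernels, we show that the sample size needed to detect a dHSIC signal $\rho$ is
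\[
\frac{\tau L}{\rho^2}+\frac{R}{\rho}+\frac{dR}{\log(1+\rho/\tau)}
\]
up to universal constants. Here $e^{-L}$ is the error probability and $R$ is an explicit privacy cost, of order $L/\epsilon$ under $\epsilon$-differential privacy with $\epsilon\le1$. One polynomial-time test attains this bound without knowing $\rho$ or $\tau$. The result closes the logarithmic gap and shows that the privacy cost does not grow with $d$ when the marginals are non-degenerate. The private permutation test is polynomially suboptimal: it can require separation $n^{-3/4}$ where $n^{-1}$ suffices. The main tool is a debiased kernel statistic with global sensitivity of order $1/n$.
\end{abstract}

\section{Introduction}
Checking a causal model or an independent component decomposition requires a test of the joint independence of $d$ random vectors. \cite{Pfister} proposed dHSIC for this task. It is the maximum mean discrepancy \citep[MMD,][]{Gretton} between the joint distribution and the product of its marginals. \cite{Rindt} proved that its permutation test is consistent against fixed alternatives.

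When records are confidential, the decision should be differentially private (DP). \cite{KS} introduced private permutation tests and studied their minimax power for MMD and for two-variable independence. \cite{Liu} extended this approach to $d$ variables. Write $\alpha,\beta$ for the error probabilities and $\xi=\epsilon+\log(1/(1-\delta))$. Their Theorems~4.1 and~4.2 show that their test, dpdHSIC, detects signals of the first order below, and that no private test improves on the second:
\begin{equation}\label{old}
\sqrt{\frac{\log(1/(\alpha\wedge\beta))}{n}}+\frac{\log(1/(\alpha\wedge\beta))}{n\xi},
\qquad
1\wedge\bigg\{\sqrt{\frac{\log(1/(\alpha+\beta))}{n}}+\frac1{n\xi}\bigg\}.
\end{equation}
These bounds differ by logarithmic factors, and they treat $d$ as fixed. They also ignore the scale of the problem. With non-degenerate marginals, the embedding of the product distribution has norm exponentially small in $d$. A signal far below \eqref{old} can then represent very strong dependence.

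For discrete data without privacy, it is known that closeness testing in $\ell_2$ becomes easier in proportion to the $\ell_2$ norm of the distributions \citep{Chan}. This gain relies on a debiased statistic. Under privacy, however, adding noise to the unbiased kernel statistic is suboptimal \citep{KS,Liu}. Other work on private testing concerns total variation separation, for contingency tables \citep{ADKR} and, with sharp rates, for two samples with H\"older densities \citep{Kim}. To our knowledge, no published result determines how the private dHSIC boundary depends on the norm of the embedding and on $d$.

This paper determines that dependence. The contributions are the following.
\begin{itemize}
\item \textbf{Sharp Sample Complexity.} We prove upper and lower bounds that match up to universal constants in $d,\rho,\tau,\alpha,\beta,\epsilon,\delta$ (Corollary~\ref{cor}). The match holds if $\beta\le\alpha$, and also if $\epsilon\le1$ and $\delta\le\alpha$. The number of variables may exceed the sample size.
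\item \textbf{Debiasing with Small Sensitivity.} We combine the square root of the MMD U-statistic with an operator norm. The result has the sensitivity of the plug-in statistic, up to a constant, but not its bias (Proposition~\ref{p:mmd}).
\item \textbf{Separation from dpdHSIC.} We prove that dpdHSIC misses the optimal rate by a polynomial factor (Proposition~\ref{p:sub}). Our test also removes two terms from the $L_2$ bound of \cite{Liu}.
\end{itemize}

Section~\ref{s2} sets up the problem, Section~\ref{s3} constructs the test, and Section~\ref{s4} states the power results. Section~\ref{s5} discusses limitations. The proofs are in the Appendix.

\emph{Notations.} We write $[j]=\{1,\dots,j\}$, $[0]=\varnothing$, $x_+=x\vee0$ and $\log_+x=(\log x)_+$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants unless stated otherwise. Two datasets are neighbors if they differ in one record. The change of a statistic $T$ between neighbors is $\Delta T$, and its sensitivity is $\sup|\Delta T|$.

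\section{Joint Independence Test via dHSIC}\label{s2}
\subsection{Kernels and Embeddings}
We observe $n$ independent copies of $X=(X^1,\dots,X^d)\sim P$, where $d\ge2$, and test $H_0:P=\otimes_jP_{X^j}$. Each $X^j$ lies in a separable metric space with a continuous positive semi-definite kernel $0\le k^j\le1$. Any bounded non-negative kernel can be rescaled to this form. Two further conditions are used where stated.
\begin{itemize}
\item[(K1)] $k^j=(q^j)^2$ for a continuous positive semi-definite kernel $q^j$ with $q^j(x,x)=1$.
\item[(K2)] $k^j(x,x)=1$, and for all $M\in\mathbb N$ and $\eta>0$ there are $M$ points whose pairwise kernel values are at most $\eta$.
\end{itemize}
Both hold for the Gaussian, Laplacian and inverse multiquadric kernels, in every dimension and with every bandwidth.

For $S\subseteq[d]$, let $\mu_S=\E\otimes_{j\in S}k^j(X^j,\cdot)$, $\mu_j=\mu_{\{j\}}$ and $\nu_S=\otimes_{j\in S}\mu_j$, with $\mu_\varnothing=\nu_\varnothing=1$. Using the norm of the tensor product reproducing kernel Hilbert space, define
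\[
\rho_S=\|\mu_S-\nu_S\|,\qquad \sigma_S=\|\mu_S\|,\qquad \tau_j=\|\mu_j\|,\qquad \tau_S=\|\nu_S\|=\prod_{j\in S}\tau_j .
\]
For $S=[d]$ we write $\rho_P,\sigma_P,\tau_P$. Thus $\rho_P$ is the dHSIC of $P$. If $X'$ is an independent copy of $X$, then $\sigma_S^2=\E\prod_{j\in S}k^j(X^j,X'^j)$. Hence $\sigma_S$ decreases as $S$ grows, and $\sigma_S\le\tau_j$ for $j\in S$.

\subsection{Private Tests and Sample Complexity}
A randomized test is $(\epsilon,\delta)$-DP, with $\epsilon>0$ and $\delta\in[0,1)$, if the probabilities $\pi,\pi'$ of either decision on any two neighbors satisfy $\pi\le e^\epsilon\pi'+\delta$. Equivalently,
\begin{equation}\label{dp}
\pi+\delta_*\le e^\epsilon(\pi'+\delta_*),\qquad \delta_*:=\delta/(e^\epsilon-1).
\end{equation}
For $\rho>0$ and $\tau\in(0,1]$, consider the alternatives
\[
\mathcal P(\rho,\tau)=\{P:\rho_P\ge\rho,\ \tau_P\le\tau\}.
\]
The class studied by \cite{Liu} is $\mathcal P(\rho,1)$. Since $\sigma_P\le\min_j\tau_j\le\tau_P^{1/d}$, the class is empty when $\rho>2\tau^{1/d}$.

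Let $n^*(\rho,\tau)$ be the least $n$ for which some $(\epsilon,\delta)$-DP test has level $\alpha$ over all product distributions and type II error at most $\beta$ over $\mathcal P(\rho,\tau)$. The error and privacy parameters enter through
\[
\gamma=\min\{\alpha,\beta,1/4\},\qquad L=\log\frac1\gamma,\qquad
m=\frac1\epsilon\log\frac{1/2+\delta_*}{\gamma+\delta_*},\qquad R=m+L.
\]
When $\delta=0$, we have $m\asymp L/\epsilon$. In general $m\le\min\{L/\epsilon,1/\delta\}$, because $1+1/\delta_*\le e^{\epsilon/\delta}$ by Bernoulli's inequality. In particular, $m\lesssim1+L/\xi$.

\section{Differentially Private Adaptive dHSIC}\label{s3}
\subsection{A Debiased Statistic with Small Sensitivity}
We begin with two samples. Let $k=q^2$ satisfy (K1), and let $\Pi(y)$ be the orthogonal projection onto the unit vector $q(y,\cdot)$. Then $\langle\Pi(y),\Pi(y')\rangle_{\HS}=k(y,y')$, so mean embeddings can be viewed as operators, as in \cite{Bach}. Given $Y_1,\dots,Y_N$ and $Y_1',\dots,Y_N'$, put $A_i=\Pi(Y_i)-\Pi(Y_i')$ and
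\begin{equation}\label{stat}
U=\sum_{i\ne l}\langle A_i,A_l\rangle_{\HS},\qquad
\tilde T=\frac1N\max\bigg\{\sqrt{U_+},\ \Big\|\sum_iA_i\Big\|_{\op}\bigg\},\qquad
\tilde\sigma=\frac1N\bigg\{\sum_{i\ne l}k(Y_i,Y_l)\bigg\}^{1/2}.
\end{equation}
The operator norm is the spectral radius of the pooled $q$-Gram matrix with the rows of the second sample negated.

\begin{proposition}[Debiased MMD]\label{p:mmd}
Both $\tilde T$ and $\tilde\sigma$ have sensitivity at most $2/N$. Suppose that the two samples are independent and each is i.i.d., with mean embeddings of norms $\sigma,\sigma'$ at distance $D$. For $x\ge1$, with probability at least $1-e^{-x}$,
\[
|\tilde T-D|\lesssim\sqrt{(\sigma+\sigma')x/N}+x/N,\qquad |\tilde\sigma-\sigma|\lesssim\sqrt{\sigma x/N}+x/N.
\]
\end{proposition}

The operator norm bounds the local sensitivity of $U$, which is why the maximum has small global sensitivity. Working with local sensitivity goes back to \cite{NRS}. Private U-statistics have been protected by preliminary checks \citep{ADR}, Lipschitz extensions \citep{CKMUZ} and reweighting \citep{CLPS}. The statistic $\tilde T$ needs no tuning parameter and loses no logarithmic factor.

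\subsection{Pair and Block Scores}
Simulating one draw from $\otimes_jP_{X^j}$ takes $d$ records, so a direct two-sample reduction would lose a factor $d$. Instead, we cut the variables at an index $j$. We use $\tilde T$ to test independence across the cut, and plug-in statistics within the two remaining blocks. For a well-chosen cut, the plug-in error of each block is multiplied by the small embedding norm of the other variables.

Form five disjoint folds $(X_{a,i})_{i\in[N]}$, $a\in[5]$, of size $N=\lfloor n/5\rfloor$. Set
\[
r=C_1R,\qquad u=r/N,\qquad \ell=L/N\le u.
\]
The test uses three universal constants. First $\kappa$ and $C_1\ge320$ are chosen large, and then $c_0\le1/4$ is chosen small. The constants in the propositions below do not depend on $C_1$ or $c_0$. These propositions assume $u\le c_0$. The abbreviation w.h.p.\ means with probability at least $1-\gamma/40$.

A statistic $T\ge0$ and a data-dependent threshold $H>0$ define the score
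\[
z(T,H)=\min\Big\{1,\ \log_+\frac{T+H}{\kappa H}\Big\}.
\]
It is $0$ if $T+H\le\kappa H$ and $1$ if $T+H\ge3\kappa H$.

For disjoint $I,J\subseteq[d]$, compute \eqref{stat} with the product kernel on $I\cup J$ and the samples $Y_i=X_{1,i}^{I\cup J}$ and $Y_i'=(X_{2,i}^I,X_{3,i}^J)$. The \emph{pair score} is
\[
Z_{I|J}=z\big(\tilde T,\ \sqrt{(\tilde\sigma+u)\ell}+u\big).
\]

\begin{proposition}[Pair Score]\label{p:pair}
Assume (K1). The score $Z_{I|J}$ has sensitivity at most $15/r$. It is $0$ w.h.p.\ under $H_0$. It is $1$ w.h.p.\ if $\|\mu_{I\cup J}-\mu_I\otimes\mu_J\|\ge C(\sqrt{\sigma_{I\cup J}\,\ell}+u)$.
\end{proposition}

For a block $S$, let $\hat\mu_S,\hat\nu_S,\hat\rho_S,\hat\sigma_S,\hat\tau_j,\hat\tau_S$ be the quantities of Section~\ref{s2} for the empirical distribution of fold~1. Under dependence, the errors of the empirical marginals may accumulate. To detect this, we also use
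\[
G(x,x')=\sum_{j\in S}\{1-k^j(x^j,x'^j)\},\qquad \hat g_b=\frac1N\sum_iG(X_{1,i},X_{2,i})^b\quad(b=1,2).
\]
Let $\hat D_S=\log_+\{(\hat\sigma_S\vee\sqrt u)/\prod_{j\in S}(\hat\tau_j\vee\sqrt u)\}$ and
\[
Z_S'=\begin{cases}
z\big(\hat\rho_S,\ \sqrt\ell+u+du\,\hat\tau_S\big),&du\le c_0,\\
z(\hat\sigma_S,\sqrt u)\wedge z\big(\hat D_S,\ 1+du+\sqrt u\,\hat D_S\big),&du>c_0.
\end{cases}
\]
The \emph{block score} is $Z_S=Z_S'\vee z(\hat g_2,\,1+\hat g_1^2+d^2u)$ if $|S|\ge2$, and $Z_S=0$ otherwise.

\begin{proposition}[Block Score]\label{p:block}
The score $Z_S$ has sensitivity at most $15/r$. It is $0$ w.h.p.\ under $H_0$. It is $1$ w.h.p.\ in each of the following cases:\\
(i) $du\le c_0$ and $\rho_S\ge C(\sqrt\ell+u+du\,\tau_S)$;\\
(ii) $du>c_0$ and $\sigma_S\ge C\max\{\sqrt u,\ \tau_Se^{Cdu}\}$.
\end{proposition}

\subsection{The Private Test}
A suitable cut depends on $P$, and a union bound over all cuts would introduce $\log d$. We therefore average over cuts, with weights computed from folds 4 and 5. Let
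\[
\hat\theta_j=\frac1N\sum_i\prod_{l\le j}k^l(X_{4,i}^l,X_{5,i}^l)\quad(0\le j<d),\qquad\hat\theta_d=0.
\]
Let $\hat t=(\tilde\sigma+u)/4$, where $\tilde\sigma$ now uses fold~4 and all $d$ variables. Define $w_j$ as the length of $(\hat\theta_j,\hat\theta_{j-1}]\cap(\hat t,2\hat t\,]$ divided by $\hat t$. As $2\hat t\le1=\hat\theta_0$, the weights sum to one.

\begin{proposition}[Choice of the Cut]\label{p:cut}
We have $\|\Delta w\|_1\le80/r$. Moreover, w.h.p.\ every $j$ with $w_j>0$ satisfies
\begin{equation}\label{bal}
\sigma_{[j]}^2\le C(\sigma_P+u)\qquad\text{and}\qquad\sigma_{[j-1]}^2\ge c(\sigma_P+u).
\end{equation}
\end{proposition}

The decision is released through the truncated Laplace distribution function \citep{Geng}; \cite{Awan} use a related release for binomial tests. It is
\[
F(x)=\{(1/2+\delta_*)e^{\epsilon x}-\delta_*\}_+\quad(x\le0),\qquad F(x)=1-F(-x)\quad(x>0).
\]
Algorithm~\ref{alg} defines the test $\ad$. Its running time is polynomial in $n$ and $d$.

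\begin{algorithm}
\caption{Private Adaptive dHSIC Test}\label{alg}
\begin{algorithmic}[1]
\STATE If $N<r/c_0$, accept $H_0$ and stop.
\FOR{$j\in[d]$}
\STATE Set $I=[j-1]$ and $J=[d]\setminus[j]$.
\STATE From folds 1--3, compute $Z^{(j)}=\max\{Z_{[j]|J},\,Z_{I|\{j\}},\,Z_I,\,Z_J\}$.
\ENDFOR
\STATE From folds 4--5, compute $w$. Set $Z=\sum_jw_jZ^{(j)}$.
\STATE Reject $H_0$ with probability $F(r(Z-1/2)/40)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Properties of the Test]\label{t:prop}
Under (K1), for all $n$ and $d$, the test $\ad$ is $(\epsilon,\delta)$-DP and has level $\alpha$ over all product distributions.
\end{theorem}

\section{Uniform Power and Minimax Optimality}\label{s4}
\subsection{Uniform Power in dHSIC Metric}
\begin{theorem}[Upper Bound]\label{t:up}
There is a universal constant $C$ with the following properties.\\
(i) Under (K1), for all $n$ and $d$, the test $\ad$ has power at least $1-\beta$ against every $P$ with
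\begin{equation}\label{main}
\rho_P\ge C\bigg(\sqrt{\frac{\tau_PL}{n}}+\frac Rn\bigg)+\tau_P\big(e^{CdR/n}-1\big).
\end{equation}
(ii) Without (K1), suppose that $n\ge CdR$ and use $Z=Z_{[d]}$ in Algorithm~\ref{alg}. This test is $(\epsilon,\delta)$-DP and has level $\alpha$. Its power is at least $1-\beta$ whenever $\rho_P\ge C\{\sqrt{L/n}+(1+d\tau_P)R/n\}$.
\end{theorem}

For fixed $d$, part (ii) recovers the upper rate in \eqref{old} for the same kernels, with $m$ in place of $L/\xi$. Part (i) further multiplies the sampling term by $\sqrt{\tau_P}$ and allows any $d$. The next result shows that its three terms are needed.

\begin{theorem}[Lower Bound]\label{t:low}
Assume (K2), $\alpha,\beta\le1/4$ and $0<\rho\le\tau^{1/d}/8$. With $R_0=m+\log(1/\beta)$,
\[
n^*(\rho,\tau)\gtrsim\frac{\tau L}{\rho^2}\,\mathbf 1(\rho\le\tau/8)+\frac{R_0}{\rho}+\frac{dR_0}{\log(1+\rho/\tau)}.
\]
\end{theorem}

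\begin{corollary}[Sample Complexity]\label{cor}
Assume (K1) and the conditions of Theorem~\ref{t:low}. If $\beta\le\alpha$, or if $\epsilon\le1$ and $\delta\le\alpha$, then
\[
n^*(\rho,\tau)\asymp\frac{\tau L}{\rho^2}+\frac R\rho+\frac{dR}{\log(1+\rho/\tau)}.
\]
\end{corollary}

We draw three consequences. First, take $\tau=1$, $\rho\le1/8$ and $d$ fixed. The two theorems then give $n^*\asymp L/\rho^2+m/\rho$ for all $\alpha,\beta\le1/4$ and all $(\epsilon,\delta)$. This closes the gap in \eqref{old} for kernels satisfying (K2). The logarithm in the privacy term is necessary when $\delta=0$, whereas $m\le1/\delta$ however small the error probabilities are.

Second, the privacy cost is linear in $d$ when $\tau=1$, but this is caused by nearly constant variables. Suppose that $\tau\le\theta^d$ for a fixed $\theta<1$. Since $\rho/\log(1+\rho/\tau)$ increases in $\rho$, the third term is at most $R/\{\rho\log(1/\theta)\}$. Thus $n^*\asymp\tau L/\rho^2+R/\rho$, with constants depending only on $\theta$.

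Third, the improvement requires a new test. The dpdHSIC test computes the plug-in dHSIC on the data and on $B$ coordinatewise permutations of it. It adds independent Laplace noise of scale $4d/(n\xi)$ to obtain $M_0,\dots,M_B$, and rejects if $1+\sum_{i\ge1}\mathbf 1(M_i\ge M_0)\le\alpha(B+1)$.

\begin{proposition}[Suboptimality of dpdHSIC]\label{p:sub}
Assume (K2), $\alpha\le1/4$, $\epsilon\le1$ and $\delta=0$. Let $0<t\le1/2$ satisfy $t^2\le d/(300n^{3/2}\epsilon)$. There is $P$ with $\rho_P\ge t/3$ and $\tau_P\le2t^d$ against which dpdHSIC has power below $2/3$, for every $B$.
\end{proposition}

For example, fix $d$ and $\alpha=\beta\le1/4$, and take $\epsilon=1$ and $\tau=1/n$. Then dpdHSIC needs separation at least of order $n^{-3/4}$, while $\ad$ attains the optimal order $n^{-1}$.

\subsection{Uniform Power in $L_2$ Metric}
Small bandwidths make $\tau_P$ small. Theorem~\ref{t:up} therefore yields an $L_2$ guarantee through the usual Fourier argument \citep{Albert}. Let $X\in\mathbb R^p$ have density $f$, let $f_0$ be the product of its $d$ marginal densities, and put $\psi=f-f_0$.

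\begin{corollary}\label{c:l2}
Suppose that $f_0\le M$, $\psi\in L_2$ and $\int\|\omega\|^{2s}|\hat\psi(\omega)|^2\,\mathrm d\omega\le(2\pi)^p\Lambda^2$, where $\hat\psi$ is the Fourier transform. Let $n\ge R$ and use the kernels $\exp\{-\|x-x'\|^2/(2\lambda^2)\}$. Then $\ad$ has power at least $1-\beta$ if
\[
\|\psi\|_{L_2}^2\ge C_{s,p,M,\Lambda}\Big(\lambda^{2s}+\frac{L}{n\lambda^{p/2}}+\frac{R^2}{n^2\lambda^p}\Big).
\]
Optimizing $\lambda$ gives the separation rate $(L/n)^{2s/(4s+p)}+(R/n)^{2s/(2s+p)}$.
\end{corollary}

Theorem~4.3 of \cite{Liu} has two further terms. One is $1/(n^{3/2}\lambda^p\xi)$, which creates an intermediate privacy regime. The other is a bias term that matters when the dimensions of the vectors are unbalanced. We make no optimality claim in $L_2$.

\section{Conclusion and Discussion}\label{s5}
The norm of the embedded product distribution controls both the sampling cost of private joint independence testing and the effect of $d$ on the privacy cost. One test adapts to this norm with only a constant loss.

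Some limitations remain. Our test is calibrated by universal constants that we have not optimized, so we make no claim about its performance in small samples. We do not know whether (K1) can be removed from Theorem~\ref{t:up}(i). Finally, our bounds can differ when $\log(1/\alpha)$ is much larger than $m+\log(1/\beta)$, which requires both weak privacy and very unequal error probabilities.

\begin{thebibliography}{99}\small
\bibitem[Acharya et~al.(2018)]{ASZ} Acharya, J., Sun, Z. and Zhang, H. (2018). Differentially private testing of identity and closeness of discrete distributions. \emph{NeurIPS}.
\bibitem[Albert et~al.(2022)]{Albert} Albert, M., Laurent, B., Marrel, A. and Meynaoui, A. (2022). Adaptive test of independence based on HSIC measures. \emph{Ann. Statist.} 50.
\bibitem[Aliakbarpour et~al.(2017)]{ADR} Aliakbarpour, M., Diakonikolas, I. and Rubinfeld, R. (2017). Differentially private identity and closeness testing of discrete distributions. arXiv:1707.05497.
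\bibitem[Aliakbarpour et~al.(2019)]{ADKR} Aliakbarpour, M., Diakonikolas, I., Kane, D. and Rubinfeld, R. (2019). Private testing of distributions via sample permutations. \emph{NeurIPS}.
\bibitem[Awan and Slavkovi\'c(2018)]{Awan} Awan, J. and Slavkovi\'c, A. (2018). Differentially private uniformly most powerful tests for binomial data. \emph{NeurIPS}.
\bibitem[Bach(2023)]{Bach} Bach, F. (2023). Information theory with kernel methods. \emph{IEEE Trans. Inform. Theory} 69.
\bibitem[Bousquet(2002)]{Bousquet} Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334.
\bibitem[Canonne et~al.(2020)]{CKMUZ} Canonne, C., Kamath, G., McMillan, A., Ullman, J. and Zakynthinou, L. (2020). Private identity testing for high-dimensional distributions. \emph{NeurIPS}.
\bibitem[Chan et~al.(2014)]{Chan} Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. \emph{SODA}.
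\bibitem[Chaudhuri et~al.(2024)]{CLPS} Chaudhuri, K., Loh, P.-L., Pandey, S. and Sarkar, P. (2024). On differentially private U statistics. arXiv:2407.04945.
\bibitem[Geng et~al.(2020)]{Geng} Geng, Q., Ding, W., Guo, R. and Kumar, S. (2020). Tight analysis of privacy and utility tradeoff in approximate differential privacy. \emph{AISTATS}.
\bibitem[Gin\'e et~al.(2000)]{GLZ} Gin\'e, E., Lata{\l}a, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In \emph{High Dimensional Probability II}. Birkh\"auser.
\bibitem[Gretton et~al.(2012)]{Gretton} Gretton, A., Borgwardt, K., Rasch, M., Sch\"olkopf, B. and Smola, A. (2012). A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13.
\bibitem[Kim(2026)]{Kim} Kim, I. (2026). Sharp minimax rates for smooth two-sample testing under central differential privacy. arXiv:2607.23974.
\bibitem[Kim and Schrab(2026)]{KS} Kim, I. and Schrab, A. (2026). Differentially private permutation tests. arXiv:2310.19043, version of July 2026.
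\bibitem[Liu et~al.(2025)]{Liu} Liu, X., Chen, Y., Zhang, J.-T. and Xu, W. (2025). Differentially private joint independence test. arXiv:2503.18721.
\bibitem[Nissim et~al.(2007)]{NRS} Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. \emph{STOC}.
\bibitem[Pfister et~al.(2018)]{Pfister} Pfister, N., B\"uhlmann, P., Sch\"olkopf, B. and Peters, J. (2018). Kernel-based tests for joint independence. \emph{J. R. Stat. Soc. B} 80.
\bibitem[Pinelis and Sakhanenko(1986)]{PS} Pinelis, I. and Sakhanenko, A. (1986). Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.} 30.
\bibitem[Rindt et~al.(2020)]{Rindt} Rindt, D., Sejdinovic, D. and Steinsaltz, D. (2020). Consistency of permutation tests for HSIC and dHSIC. arXiv:2005.06573.
\end{thebibliography}

\appendix
\section{Overview of Appendix}
Appendix~\ref{aB} states the concentration inequalities that we use. Appendix~\ref{aC} proves the results of the main text in order. Appendix~\ref{aD} contains two lemmas on products of embeddings.

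\section{Preliminaries}\label{aB}
Let $Y_1,\dots,Y_N$ be i.i.d.\ and $x\ge1$. Each bound below fails with probability at most $Ce^{-x}$.

\emph{Bernstein's inequality} \citep{PS}. If $Y_1$ is a centered vector in a separable Hilbert space and $\|Y_1\|\le b$, then $\|\sum_iY_i\|\lesssim(Nx\,\E\|Y_1\|^2)^{1/2}+bx$. In particular, for real $Y_i\in[0,b]$,
\begin{equation}\label{mult}
\Big|N^{-1}\sum_iY_i-\E Y_1\Big|\le\E Y_1/2+Cbx/N.
\end{equation}

\emph{Talagrand's inequality} \citep{Bousquet}. Let $V=\sup_f|\sum_if(Y_i)|$, over a countable class with $\E f(Y_1)=0$, $|f|\le1$ and $\E f(Y_1)^2\le v$. Then $V\lesssim\E V+\sqrt{Nvx}+x$.

\emph{Degenerate U-statistics} \citep{GLZ}. If $h$ is symmetric and $\E h(y,Y_1)=0$ for all $y$, then
\begin{equation}\label{glz}
\Big|\sum_{i\ne l}h(Y_i,Y_l)\Big|\lesssim N\{\E h(Y_1,Y_2)^2\}^{1/2}x+\{N\sup_y\E h(y,Y_1)^2\}^{1/2}x^{3/2}+\|h\|_\infty x^2.
\end{equation}

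Each w.h.p.\ claim below uses a bounded number of these inequalities. We apply them with $x$ equal to a large universal multiple of $L$, so that the total failure probability is at most $\gamma/40$.

\section{Technical Proofs}\label{aC}
Call $(T,H)$ \emph{stable} if $\Delta T\le5H/r$ and $\Delta H\le5H/r$ whenever we pass from any dataset to a neighbor. The neighbor relation is symmetric, so stability gives $|\Delta\log H|\le5/r$ and $|\Delta\log(T+H)|\le10/r$. Thus $z(T,H)$ has sensitivity at most $15/r$. The same holds for maxima and minima of such scores.

\subsection{Proof of Proposition~\ref{p:mmd}}
\textbf{Step 1 (Sensitivity).} The operator $\sum_i\Pi(Y_i)$ has the same norm as the matrix $(q(Y_i,Y_l))_{i,l}$. This matrix has unit diagonal, and its off-diagonal part has Frobenius norm $N\tilde\sigma$. Hence
\begin{equation}\label{gram}
\Big\|\sum_i\Pi(Y_i)\Big\|_{\op}\le1+N\tilde\sigma.
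\end{equation}
Replacing $Y_1$ by $y$ increases $(N\tilde\sigma)^2$ by at most $2\sum_lk(y,Y_l)\le2(1+N\tilde\sigma)$. So $N\tilde\sigma$ increases by at most $2$.

Replacing $Y_1$ or $Y_1'$ adds to $A_1$ an operator $E$ with operator norm at most $1$ and trace norm at most $2$. Since $\|A_1\|_{\op}\le1$,
\[
\Delta U=2\Big\langle E,\sum_{i\ge2}A_i\Big\rangle_{\HS}\le4(N\tilde T+1).
\]
The new value of $U$ is at most $(N\tilde T+2)^2$, and the new operator norm is at most $N\tilde T+1$. So $N\tilde T$ increases by at most $2$. Exchanging the two datasets bounds the decreases.

\textbf{Step 2 (The U-statistic).} Put $s=\sigma+\sigma'$, $\eta=\sqrt{sx/N}+x/N$ and $\bar A=\E A_1$, so that $\|\bar A\|_{\HS}=D\le2$. View $\Pi(Y_1)$ as a vector in the space of Hilbert--Schmidt operators. Its covariance operator is dominated by its second-moment operator, whose squared Hilbert--Schmidt norm is
\[
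\E k(Y_1,Y_2)^2\le\E k(Y_1,Y_2)=\sigma^2.
\]
By independence of the samples, the covariance operator $\Sigma$ of $A_1$ satisfies $\|\Sigma\|_{\op}\le\|\Sigma\|_{\HS}\le s$. With $h(A,A')=\langle A-\bar A,A'-\bar A\rangle_{\HS}$,
\[
U=N(N-1)D^2+2(N-1)\sum_i\langle A_i-\bar A,\bar A\rangle_{\HS}+\sum_{i\ne l}h(A_i,A_l).
\]
The summands of the middle term have variance at most $sD^2$ and are bounded by $3D$. By Bernstein's inequality, that term is $O(N^2D\eta)$. Moreover, $\E h^2=\|\Sigma\|_{\HS}^2\le s^2$, $\E h(A,A_1)^2\le9s$ and $|h|\le9$. By \eqref{glz}, the last term is $O(N^2\eta^2)$. As $ND^2\le2N^2D\eta$, we get $|U_+/N^2-D^2|\lesssim D\eta+\eta^2$. Treating $D\ge\eta$ and $D<\eta$ separately gives
\[
\big|\sqrt{U_+}/N-D\big|\lesssim\eta.
\]
The same argument with $A_i=\Pi(Y_i)$ and $s=\sigma$ proves the bound for $\tilde\sigma$.

\textbf{Step 3 (The operator norm).} Write $\Pi_i=\Pi(Y_i)$ and let $\varepsilon_i$ be independent random signs. Since $\Pi_i^2=\Pi_i$,
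\[
\Big(\sum_i\varepsilon_i\Pi_i\Big)^2=\sum_i\Pi_i+\sum_{i<l}\varepsilon_i\varepsilon_l(\Pi_i\Pi_l+\Pi_l\Pi_i).
\]
We have $\|\Pi_i\Pi_l\|_{\HS}^2=k(Y_i,Y_l)$. Given the data, the last sum therefore has expected squared Hilbert--Schmidt norm at most $2N^2\tilde\sigma^2$. With \eqref{gram} and $\E\tilde\sigma\le\sigma$, this gives $\E\|\sum_i\varepsilon_i\Pi_i\|_{\op}^2\le1+3N\sigma$. By symmetrization,
\[
\E\Big\|\sum_i(\Pi_i-\E\Pi_i)\Big\|_{\op}\le2\sqrt{1+3N\sigma}.
\]
For a unit vector $v$, the variable $\langle v,\Pi_1v\rangle$ lies in $[0,1]$ and has mean at most $\|\E\Pi_1\|_{\HS}=\sigma$. Its variance is thus at most $\sigma$. Apply Talagrand's inequality to each sample, over a countable dense set of unit vectors. This yields $\|\sum_iA_i\|_{\op}/N\le\|\bar A\|_{\op}+C\eta\le D+C\eta$. Combining this with Step~2, and replacing $x$ by a constant multiple, completes the proof. \qed

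\subsection{Proof of Proposition~\ref{p:pair}}
Let $H=\sqrt{(\tilde\sigma+u)\ell}+u$. One record affects at most one point of the two samples. Hence $\Delta\tilde T\le2u/r\le2H/r$. Also, $\tilde\sigma+u$ grows by a factor at most $1+2/r$. So $(\tilde T,H)$ is stable.

Put $\sigma=\sigma_{I\cup J}$ and $D=\|\mu_{I\cup J}-\mu_I\otimes\mu_J\|$. The second sample has embedding norm at most $\sigma+D$. Proposition~\ref{p:mmd} gives, w.h.p.,
\begin{equation}\label{sig}
\tilde\sigma+u\asymp\sigma+u
\end{equation}
and $|\tilde T-D|\le D/2+C(\sqrt{\sigma\ell}+\ell)$. In particular, $H\asymp\sqrt{\sigma\ell}+u$. If $D=0$, then $\tilde T\lesssim H$, and the score vanishes for large $\kappa$. If $D$ exceeds a sufficiently large multiple of $\sqrt{\sigma\ell}+u$, then $\tilde T\ge3\kappa H$. \qed

\subsection{Proof of Proposition~\ref{p:block}}
If $|S|\le1$, then $\rho_S=0$ and $\sigma_S=\tau_S$, so there is nothing to prove. Assume $|S|\ge2$.

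\textbf{Step 1 (Stability).} Put $\hat h=1+\hat g_1^2+d^2u$. Since $0\le G\le d$, both $\hat g_2$ and $\hat h$ change by at most $2d^2/N\le2\hat h/r$. So $(\hat g_2,\hat h)$ is stable. The kernels are non-negative, so $\hat\mu_S$ and each $\hat\mu_j$ move by at most $\sqrt2/N$. In particular, $(\hat\sigma_S,\sqrt u)$ is stable.

Suppose that $du\le c_0$. Let $x_j\le1$ be the larger value of $\hat\tau_j$ on the two neighbors, and let $\bar x=\prod_{j\in S}x_j$. By telescoping, both $\|\Delta\hat\nu_S\|$ and $\bar x-\hat\tau_S$ are at most
\[
\frac{\sqrt2}N\sum_{j\in S}\prod_{l\in S\setminus\{j\}}x_l\le\frac{\sqrt2}N(1+d\bar x),
\]
where we used Lemma~\ref{l:el}(i). Since $\sqrt2d/N\le1/2$, it follows that $1+d\bar x\le2(1+d\hat\tau_S)$. With $H=\sqrt\ell+u+du\hat\tau_S$, we obtain $\|\Delta\hat\nu_S\|\le3H/r$. Hence $\Delta\hat\rho_S\le5H/r$ and $\Delta H\le3H/r$.

Suppose that $du>c_0$. Let $x_j=\hat\tau_j\vee\sqrt u$ and $y=\hat\sigma_S\vee\sqrt u\le x_j$. Each changes by at most $\sqrt2/N\le\sqrt u/2$. By Lemma~\ref{l:el}(iii),
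\[
|\Delta\hat D_S|\le\frac3N\Big(\frac1y+\sum_{j\in S}\frac1{x_j}\Big)\le\frac3r\{du+\sqrt u(2+\hat D_S)\}\le\frac3r(1+du+\sqrt u\,\hat D_S).
\]
The threshold changes by at most $\sqrt u\,|\Delta\hat D_S|$, so this pair is stable too.

\textbf{Step 2 (The moment check).} Let $g_b=\E G(X,X')^b$ and $h=1+g_1^2+d^2u$. By \eqref{mult} and Bernstein's inequality, w.h.p.,
\[
\hat h\asymp h,\qquad\hat g_2+\hat h\asymp g_2+h,\qquad\|\hat\mu_S-\mu_S\|\lesssim\sqrt\ell.
\]
Under $H_0$, $G(X,X')$ is a sum of independent $[0,1]$-valued variables. Then $g_2\le g_1^2+g_1\le2h$, and $z(\hat g_2,\hat h)=0$ for large $\kappa$. In general, there is $K$ depending only on $\kappa$ such that $g_2>Kh$ implies $z(\hat g_2,\hat h)=1$ w.h.p.

\textbf{Step 3 (The null).} Apply Lemma~\ref{l:prod} with $K=2$, so that no constant in this step depends on $\kappa$. If $du\le c_0$, then w.h.p.\ both $\hat\rho_S$ and $|\hat\tau_S-\tau_S|$ are $O(\sqrt\ell+du\tau_S)$. For small $c_0$ this gives $\tau_S\lesssim\hat\tau_S+\sqrt\ell$, and hence $\hat\rho_S\lesssim\sqrt\ell+du\hat\tau_S$.

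Now let $du>c_0$. If $\sigma_S<C_3\sqrt u$, with $C_3$ from Lemma~\ref{l:prod}, then $\hat\sigma_S\lesssim\sqrt u$. Otherwise, part (ii) of that lemma with $D_S=0$ gives $\hat D_S\lesssim1+du$. In all cases $Z_S'=0$ w.h.p.\ for large $\kappa$.

\textbf{Step 4 (The alternative).} By Step~2 we may assume $g_2\le Kh$. In case (i), Lemma~\ref{l:prod} shows that w.h.p.\ both $|\hat\rho_S-\rho_S|$ and the threshold $H$ are $O(\sqrt\ell+u+du\tau_S)$. So $Z_S'=1$ if $C$ is large.

In case (ii), for large $C$ we have $\hat\sigma_S\ge3\kappa\sqrt u$ and $\hat D_S\ge D_S/2-C_K(1+du)$ w.h.p. Since $D_S\ge\log C+Cdu$, enlarging $C$ gives $\hat D_S\ge6\kappa(1+du)$. If $6\kappa\sqrt{c_0}\le1$, then $\hat D_S\ge3\kappa(1+du+\sqrt u\,\hat D_S)$, and $Z_S'=1$. \qed

\subsection{Proof of Proposition~\ref{p:cut}}
For $v\in[0,\infty)^d$ and $s\ge0$, define $f_j(v,s)=\min\{v_j,(s-\sum_{l>j}v_l)_+\}$. Then $\sum_jf_j=\min\{s,\sum_jv_j\}$. Raising $v_i$ by $\eta$ raises $f_i$ by at most $\eta$, raises no other coordinate, and does not lower the sum. Raising $s$ by $\eta$ lowers no coordinate and raises the sum by at most $\eta$. Therefore
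\[
\|f(v,s)-f(v',s')\|_1\le2\|v-v'\|_1+|s-s'|.
\]
Take $v_j=\hat\theta_{j-1}-\hat\theta_j$, so that $\hat tw=f(v,2\hat t)-f(v,\hat t)$. The vector $v$ is an average of $N$ probability vectors, and a record affects only one of them. Thus $\|\Delta v\|_1\le2/N$. Also $|\Delta\hat t|\le1/(2N)$. It follows that $\|\Delta(\hat tw)\|_1\le10/N$. Normalizing gives $\|\Delta w\|_1\le20/(N\hat t)\le80/r$.

Put $t=\sigma_P+u$ and $\theta_j=\sigma_{[j]}^2$. As in \eqref{sig}, w.h.p.\ $c_2t\le\hat t\le C_2t$ for universal $c_2\le1\le C_2$. Among $0,\dots,d-1$, let $j_+$ be the last index with $\theta_j\ge5C_2t$, and let $j_-$ be the first with $\theta_j\le c_2t/2$. Apply \eqref{mult} at these two deterministic indices. For large $C_1$, w.h.p.\ both satisfy $|\hat\theta_j-\theta_j|\le\theta_j/2+c_2t/4$. Hence $\hat\theta_{j_+}\ge2\hat t$ and $\hat\theta_{j_-}\le\hat t$.

If $w_j>0$, then $\hat\theta_j<2\hat t$ and $\hat\theta_{j-1}>\hat t$. By monotonicity, $j>j_+$ and $j-1<j_-$. Together with $\theta_d\le t$, this gives $\theta_j\le5C_2t$ and $\theta_{j-1}\ge c_2t/2$. If $j_+$ or $j_-$ does not exist, the corresponding inequality holds for every $j$. \qed

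\subsection{Proof of Theorem~\ref{t:prop}}
A record in folds 1--3 changes $Z$ by at most $15/r$. A record in folds 4--5 changes it by at most $\|\Delta w\|_1/2\le40/r$. So the argument of $F$ has sensitivity at most $1$. The function $F$ is continuous and piecewise smooth, with $0\le F'\le\epsilon(\min\{F,1-F\}+\delta_*)$. Hence $\log(F+\delta_*)$ and $\log(1-F+\delta_*)$ are $\epsilon$-Lipschitz, which proves \eqref{dp}.

Since $\gamma\le1/4$,
\[
F(-2m)=\Big\{\frac{\gamma^2+(2\gamma-1/2)\delta_*}{1/2+\delta_*}\Big\}_+\le2\gamma^2\le\gamma/2.
\]
As $r/160\ge2m$, it follows that
\begin{equation}\label{err}
\E\ad\le\gamma/2+\P(Z>1/4)\le\gamma/2+4\E Z,\qquad \E(1-\ad)\le\gamma/2+4\E(1-Z).
\end{equation}
Under $H_0$, Propositions~\ref{p:pair} and~\ref{p:block} give $\E Z^{(j)}\le\gamma/10$ for each $j$. The weights are independent of the scores, so $\E Z\le\gamma/10$. Thus $\E\ad\le\gamma\le\alpha$. \qed

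\subsection{Proof of Theorem~\ref{t:up}}
Part (ii) follows from Proposition~\ref{p:block} with $S=[d]$ and the proof of Theorem~\ref{t:prop}, because $n\ge CdR$ ensures $du\le c_0$.

For part (i), we may assume $u\le c_0$. Otherwise $n\lesssim R$, and no $P$ satisfies \eqref{main} for large $C$. We show that $Z^{(j)}=1$ w.h.p.\ for each fixed $j$ satisfying \eqref{bal}. Proposition~\ref{p:cut} and independence then give $\E(1-Z)\le\gamma/20$, and \eqref{err} bounds the type II error by $\gamma\le\beta$.

Fix such a $j$, and put $I=[j-1]$, $J=[d]\setminus[j]$ and $t=\sigma_P+u$. Suppose that none of the four scores in $Z^{(j)}$ meets its signal condition in Proposition~\ref{p:pair} or~\ref{p:block}. We show that \eqref{main} then fails. The two pair conditions give
\begin{equation}\label{two}
\begin{aligned}
D_1&:=\|\mu_{[d]}-\mu_{[j]}\otimes\mu_J\|\lesssim\sqrt{\sigma_P\ell}+u,\\
D_2&:=\|\mu_{[j]}-\mu_I\otimes\mu_j\|\lesssim\sqrt{\sigma_{[j]}\ell}+u.
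\end{aligned}
\end{equation}

\textbf{Case 1 ($du\le c_0$).} By \eqref{two}, $\sigma_{[j]}\sigma_J\lesssim t$ and $\sigma_I\tau_j\lesssim\sigma_{[j]}+u$. Hence $\sigma_I\tau_j\sigma_J\lesssim t$. Together with \eqref{bal}, these give
\[
\sigma_I\tau_j\lesssim\sqrt t,\qquad\tau_j\sigma_J\lesssim\sqrt t,\qquad D_1+D_2\sigma_J\lesssim\sqrt{t\ell}+u.
\]
Let $\eta=\sqrt\ell+u\lesssim\sqrt t$. The block conditions give $\rho_S\le C(\eta+du\tau_S)$ for $S=I,J$. Choose $c_0\le1/(2C)$. Then $\tau_I\le\sigma_I+\rho_I$ implies $\tau_I\lesssim\sigma_I+\eta$, so $\tau_I\tau_j\lesssim\sqrt t$. Consequently,
\begin{align*}
\tau_I\tau_j\rho_J&\lesssim\sqrt t\,\eta+du\tau_P,\\
\rho_I\tau_j\sigma_J&\lesssim\eta\,\tau_j\sigma_J+du\,\tau_I\tau_j(\tau_J+\rho_J)\lesssim\sqrt t\,\eta+du\tau_P.
\end{align*}
The triangle inequality now yields
\[
\rho_P\le D_1+D_2\sigma_J+\rho_I\tau_j\sigma_J+\tau_I\tau_j\rho_J\lesssim\sqrt{t\ell}+u+du\tau_P.
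\]
Insert $t\le\tau_P+\rho_P+u$ and absorb $\sqrt{\rho_P\ell}$ by the arithmetic--geometric mean inequality. We obtain $\rho_P\lesssim\sqrt{\tau_P\ell}+u+du\tau_P$. Since $e^x-1\ge x$, this contradicts \eqref{main} for large $C$.

\textbf{Case 2 ($du>c_0$).} Suppose first that $\sigma_P\ge C'u$ for a large constant $C'$. Since $\sigma_{[j]}\ge\sigma_P$, \eqref{two} gives
\[
\sigma_P\le2\sigma_{[j]}\sigma_J,\qquad\sigma_{[j]}\le2\sigma_I\tau_j.
\]
By \eqref{bal}, $\sigma_I\gtrsim\sqrt{\sigma_P}$ and $\sigma_J\ge\sigma_P/(2\sigma_{[j]})\gtrsim\sqrt{\sigma_P}$. For large $C'$, both exceed the level $C\sqrt u$ of Proposition~\ref{p:block}(ii). The block conditions therefore force $\sigma_S\le C\tau_Se^{Cdu}$ for $S=I,J$. Thus $\sigma_P\le4C^2\tau_Pe^{2Cdu}$.

Whether or not $\sigma_P\ge C'u$, we conclude that
\[
\rho_P\le\sigma_P+\tau_P\le C'u+(4C^2+1)\tau_Pe^{2Cdu}\le C'u+\tau_P(e^{C''du}-1).
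\]
The last step uses $du>c_0$. This again contradicts \eqref{main} when its constant is large. \qed

\subsection{Proof of Theorem~\ref{t:low}}\label{lowproof}
\textbf{Step 1 (Reduction to a finite alphabet).} In each coordinate, use the letters $0,1$ and $M$ further letters. Let $\mathcal U$ be the uniform distribution on the further letters. If the Gram matrices of the letters are identities, then $\rho_P$ is the $\ell_2$ distance between the mass functions of $P$ and $\otimes_jP_{X^j}$. Likewise, $\tau_j$ is the $\ell_2$ norm of the $j$th marginal. For such matrices and large $M$, we construct alternatives with $\rho_P>\rho$ and $\tau_P<\tau$. Both quantities are continuous in the Gram matrices. By (K2), the letters can therefore be placed at distinct points so that $P\in\mathcal P(\rho,\tau)$ for the given kernels.

Fix a private test with the required errors, and let $\pi$ be its rejection probability as a function of the data.

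\textbf{Step 2 (Contamination).} Suppose that $Q$ is a product distribution and $P=(1-t)Q+tQ'$ is an alternative, with $t\le1/2$. We claim that
\begin{equation}\label{cont}
nt\gtrsim R_0.
\end{equation}
Since $P^n\ge(1-t)^nQ^n$, we have $\beta\ge(3/4)e^{-2nt}$, so $nt\gtrsim\log(1/\beta)$.

For the term $m$, we use the coupling method of \cite{ASZ}. Couple samples $\mathcal X\sim P^n$ and $\mathcal X'\sim Q^n$ with expected Hamming distance at most $nt$. The event $\mathcal B$ that this distance exceeds $8nt$ has probability at most $1/8$. Iterating \eqref{dp} gives
\[
\pi(\mathcal X)+\delta_*\le e^{8\epsilon nt}\{\pi(\mathcal X')+\delta_*\}+\mathbf 1_{\mathcal B}.
\]
Taking expectations, $5/8+\delta_*\le e^{8\epsilon nt}(\alpha+\delta_*)$. Using $1-\pi$ and exchanging the samples gives the same bound with $\beta$. Hence $8nt\ge m$, which proves \eqref{cont}.

\textbf{Step 3 (The first term).} Let $\rho\le\tau/8$. Under $Q$, let $X^1$ equal each of $0$ and $1$ with probability $\tau/4$, and otherwise follow $\mathcal U$. Let $X^2$ be an independent fair bit, and set the other coordinates to $0$. Obtain $P$ by adding $3\rho/4$ to the cells $(0,0),(1,1)$ of $(X^1,X^2)$ and subtracting it from $(0,1),(1,0)$.

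The marginals are unchanged, $\rho_P=3\rho/2$, and $\tau_P\to\tau/4$ as $M\to\infty$. Each of the four cells has mass at least $\tau/32$ under both distributions. So both $\chi^2$ divergences, and hence both Kullback--Leibler divergences, are at most $72\rho^2/\tau$. Data processing gives $72n\rho^2/\tau\ge(3/4)L-\log2\ge L/4$.

\textbf{Step 4 (The second term).} Take $Q=\mathcal U^{\otimes d}$, let $Q'$ be the point mass at $(0,\dots,0)$, and put $t=3\rho\le3/8$. Then $\tau_P\to t^d<\tau$. The all-zero cell shows that $\rho_P\ge t-t^d>\rho$. By \eqref{cont}, $n\gtrsim R_0/\rho$.

\textbf{Step 5 (The third term).} Put $s=3\rho+\tau/2<1$ and define $t$ by $s(1-t)^d=\tau/2$. Then
\[
dt\le\log(1+6\rho/\tau)\le6\log(1+\rho/\tau).
\]
If $t\ge1/3$, the third term is at most $18R_0$ and is covered by Step~4. Otherwise, let $X^1$ under $Q$ equal $0$ with probability $s$ and follow $\mathcal U$ with probability $1-s$. Set the other coordinates to $0$, and take $Q'=\mathcal U^{\otimes d}$. Then $\tau_P\to s(1-t)^d=\tau/2$. The all-zero cell gives
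\[
\rho_P\ge s(1-t)\{1-(1-t)^{d-1}\}\ge\frac{s(1-t)}2\{1-(1-t)^d\}=\frac32(1-t)\rho>\rho.
\]
By \eqref{cont}, $n\gtrsim R_0/t\gtrsim dR_0/\log(1+\rho/\tau)$. \qed

\subsection{Proof of Corollary~\ref{cor}}
If $n$ exceeds a large multiple of the stated expression, each of the three terms in \eqref{main} is at most $\rho/3$ on $\mathcal P(\rho,\tau)$. For the last term, use $(1+\rho/\tau)^{1/3}-1\le\rho/(3\tau)$.

For the lower bound it suffices to show $R_0\gtrsim R$, because $\tau L/\rho^2\le8R/\rho$ when $\rho>\tau/8$. If $\beta\le\alpha$, then $R_0=R$. Otherwise $\gamma=\alpha$, $\epsilon\le1$ and $\delta_*\le\gamma/\epsilon$. By concavity of the logarithm,
\[
m\ge\epsilon^{-1}\log\{1+\epsilon/(8\gamma)\}\ge\tfrac18\log(1+1/\gamma)\ge L/8.
\]
Thus $R_0\gtrsim R$ in this case too. \qed

\subsection{Proof of Proposition~\ref{p:sub}}
Use the distribution of Step~4 in Appendix~\ref{lowproof}, with the given $t$ and identity Gram matrices. It has $\rho_P\ge t/2$ and $\tau_P\to t^d$. Let $\bar t$ be the fraction of all-zero records. For large $M$, with probability at least $7/8$, we have $\bar t\le10t$ and no non-zero letter repeats within a coordinate.

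On this event, the empirical joint embedding and every empirical marginal embedding have squared norm at most $\bar t^{\,2}+1/n$. Since $d\ge2$, the product of the marginal embeddings has norm at most $\bar t^{\,2}+1/n$. This product is unchanged by permutations, and every permuted joint embedding has norm at least $n^{-1/2}$. So the original statistic exceeds each permuted one by at most
\[
\sqrt{\bar t^{\,2}+1/n}-n^{-1/2}+2(\bar t^{\,2}+1/n)\le300\sqrt n\,t^2+\frac2n\le\frac b2,\qquad b:=\frac{4d}{n\epsilon}.
\]
There are finitely many datasets on this alphabet. By (K2) and continuity, the letters can be placed so that this difference is at most $b\log2$ for the given kernels, while $\rho_P\ge t/3$ and $\tau_P\le2t^d$.

If all $B+1$ statistics were equal, exchangeability of the noise would bound the rejection probability by $\alpha$. Shifting the first Laplace variable by $b\log2$ multiplies probabilities by at most $2$. The power is therefore at most $2\alpha+1/8<2/3$. \qed

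\subsection{Proof of Corollary~\ref{c:l2}}
Put $v=(2\pi\lambda^2)^{p/2}$. Then $\tau_P^2\le Mv$. By Plancherel's identity, restricting to $\|\omega\|\le1/\lambda$,
\[
\rho_P^2=\frac v{(2\pi)^p}\int|\hat\psi(\omega)|^2e^{-\lambda^2\|\omega\|^2/2}\,\mathrm d\omega\ge ve^{-1/2}\big(\|\psi\|_{L_2}^2-\Lambda^2\lambda^{2s}\big).
\]
Since $d\le p$ and $R\le n$, the square of the right side of \eqref{main} is at most $C_p\{\sqrt{Mv}\,L/n+R^2/n^2\}$. This proves the first claim. For the second, take $\lambda=(L/n)^{2/(4s+p)}\vee(R/n)^{2/(2s+p)}$. \qed

\section{Technical Lemmas}\label{aD}
In this appendix, sums and products over coordinates run over $S\subseteq[d]$.

\begin{lemma}\label{l:el}
Let $x_j\in[0,1]$ and $\bar x=\prod_jx_j$.\\
(i) $\sum_j\prod_{l\ne j}x_l\le1+d\bar x$.\\
(ii) If $\bar x>0$, then $\sum_j(1/x_j-1)\le1/\bar x-1$.\\
(iii) If $0<y\le\min_jx_j$, then $\sum_j(1/x_j-1)\le\{1+\log_+(y/\bar x)\}/y$.
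\end{lemma}
\begin{proof}
The sum $\sum_j(1-x_j)\prod_{l\ne j}x_l$ is the probability of exactly one failure in independent trials with success probabilities $x_j$. It is at most $1-\bar x$, which gives (i) and (ii). For (iii), we may assume $y<1$. Convexity of the exponential gives $1/x_j-1\le a\log(1/x_j)$, where $a=(1/y-1)/\log(1/y)\le1/y$. Sum over $j$ and write $\log(1/\bar x)=\log(1/y)+\log(y/\bar x)$.
\end{proof}

\begin{lemma}[Products of Empirical Embeddings]\label{l:prod}
Let $g_b=\E G(X,X')^b$, and suppose that $u\le1$ and $g_2\le K(1+g_1^2+d^2u)$. There are a universal constant $C_3$ and a constant $C_K$ depending only on $K$ such that the following hold.\\
(i) If $du\le1$, then w.h.p.\ $\|\hat\nu_S-\nu_S\|\le C_K(\sqrt\ell+du\tau_S)$.\\
(ii) If $\sigma_S\ge C_3\sqrt u$ and $D_S:=\log_+(\sigma_S/\tau_S)$, then w.h.p.\ $|\hat D_S-D_S|\le C_K(1+du+D_S\sqrt u/\sigma_S)$.
\end{lemma}
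\begin{proof}
\textbf{Step 1 (First- and second-order errors).} Suppose that all $\tau_j>0$. Put
\[
e_j=\hat\mu_j-\mu_j,\qquad a_j=\langle e_j,\mu_j\rangle/\tau_j^2,\qquad b_j=\|e_j\|^2/\tau_j^2\ge a_j^2,\qquad\Omega=\sum_j(1/\tau_j-1).
\]
For fixed weights $v_j\ge0$, Bernstein's inequality in the weighted direct sum of the Hilbert spaces gives, w.h.p.,
\begin{equation}\label{second}
\sum_jv_j\|e_j\|^2\lesssim\ell\sum_jv_j(1-\tau_j^2)+\ell^2\sum_jv_j.
\end{equation}
Next, $\sum_ja_j$ is the centered sample mean of $\sum_j\mu_j(x^j)/\tau_j^2=|S|-W_1(x)+W_2(x)$, where
\[
W_1(x)=\E G(x,X),\qquad W_2(x)=\sum_j\mu_j(x^j)(\tau_j^{-2}-1).
\]
We have $0\le W_1\le d$ and $\E W_1^2\le g_2$. Since $0\le\mu_j(x^j)\le\tau_j$, also $0\le W_2\le2\Omega$. Finally, $g_1=\sum_j(1-\tau_j^2)\le2\Omega$. Bernstein's inequality and the assumption on $g_2$ give, w.h.p.,
\begin{equation}\label{first}
\Big|\sum_ja_j\Big|\lesssim\sqrt{g_2\ell}+d\ell+\Omega\sqrt\ell\le C_K\{\sqrt\ell(1+\Omega)+du\}.
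\end{equation}

\textbf{Step 2 (Part (i)).} Suppose first that $\tau_S^2\ge C_4\ell$, with $C_4$ large. Use \eqref{second} with $v_j=\tau_j^{-2}$, together with \eqref{first}, Lemma~\ref{l:el}(ii) and $d\ell\le1$. We get
\[
b:=\sum_jb_j\le C\ell/\tau_S^2\le1/4,\qquad a:=\Big|\sum_ja_j\Big|\le C_K(\sqrt\ell/\tau_S+du)\le2C_K.
\]
In particular, $|a_j|\le1/2$, so $V:=\prod_j(1+a_j)$ satisfies $|\log V|\le a+b$. Expanding the norm,
\begin{align*}
\|\hat\nu_S-\nu_S\|^2/\tau_S^2&=\prod_j(1+2a_j+b_j)-2V+1\\
&=(V-1)^2+V^2\bigg[\prod_j\Big\{1+\frac{b_j-a_j^2}{(1+a_j)^2}\Big\}-1\bigg]\\
&\le(V-1)^2+V^2(e^{4b}-1)\le C_K'(a^2+b).
\end{align*}
This proves (i) in this case.

Now suppose that $\tau_S^2<C_4\ell$. The claim is trivial if $C_4\ell\ge1$. Otherwise, replace each $k^j$ by $v+(1-v)k^j$. By continuity, some $v\in[0,1]$ makes the new value of $\tau_S^2$ equal to $C_4\ell$. The replacement multiplies $G$ by $1-v$, so it preserves the assumption on $g_2$. It can only increase $\hat\tau_S$. The case already proved therefore gives $\hat\tau_S\le C_K\sqrt\ell$ w.h.p.\ for the original kernels. Since $\|\hat\nu_S-\nu_S\|\le\hat\tau_S+\tau_S$, part (i) follows.

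\textbf{Step 3 (Part (ii)).} For large $C_3$, w.h.p.\ $|\hat\sigma_S-\sigma_S|\le\sigma_S/2$. Then $\hat\tau_j\ge\hat\sigma_S\ge\sqrt u$, so the truncations in $\hat D_S$ are inactive. Also $\tau_j\ge\sigma_S\ge\sqrt u$. The ratio $y_j=\hat\tau_j/\tau_j=(1+2a_j+b_j)^{1/2}$ is at least $1+a_j$. Hence
\[
a_j-\frac{\|e_j\|^2}{\tau_j\hat\tau_j}\le(y_j-1)-\frac{(y_j-1)^2}{y_j}\le\log y_j\le a_j+\frac{b_j}2.
\]
Thus $|\log y_j-a_j|\le\|e_j\|^2/(\tau_j\sqrt u)$. By \eqref{second} with $v_j=1/\tau_j$, the sum of these errors is $O(\sqrt u\,\Omega+du)$. With \eqref{first}, we obtain
\[
|\hat D_S-D_S|\le\log2+\Big|\sum_j\log y_j\Big|\le C_K(1+du+\sqrt u\,\Omega).
\]
Lemma~\ref{l:el}(iii) gives $\Omega\le(1+D_S)/\sigma_S$, which completes the proof.
\end{proof}

\end{document}
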